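# Hopeless partial-monitoring games cannot be classified

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of a finite partial-monitoring game against an oblivious adversary is $\rho T+E_T$, where $\rho\ge0$ is a constant and $E_T=o(T)$. For $\rho=0$, the classification theorem says that $E_T$ is $0$, $\Theta(\sqrt T)$ or $\Theta(T^{2/3})$, and gives a test that tells which. We show that no such theorem exists for $\rho>0$. Every rational $\alpha\in(0,1/2)$ is the growth exponent of $E_T$ in some game, and it is undecidable whether a given game has exponent $\alpha$, even for a fixed feedback matrix. In contrast, for two-armed games with $\rho>0$ the term $E_T$ is either bounded or $\Theta(\log T)$, and we determine which.

## 1 Introduction

A finite *partial-monitoring game* $\mathbf G=(\mathbf L,\mathbf H)$ consists of two known $N\times M$ matrices: a loss matrix with entries $\ell_{ij}\in[0,1]$ and a feedback matrix with entries $h_{ij}$. Nature secretly fixes outcomes $J_1,\dots,J_T\in\{1,\dots,M\}$. In round $t$, Learner picks an action $I_t\in\{1,\dots,N\}$, possibly at random. Learner then loses $\ell_{I_tJ_t}$ and observes only $h_{I_tJ_t}$. The *minimax regret* is
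$$R_T^*(\mathbf G)=\inf_{\mathcal A}\ \max_{J_1,\dots,J_T}\ \max_{i}\ \mathbb E\sum_{t=1}^T(\ell_{I_tJ_t}-\ell_{iJ_t}),$$
where $\mathcal A$ ranges over Learner's strategies. The basic problem of the subject is to read the behaviour of $R_T^*$ off the two matrices.

**Lemma 1.** *The limit $\rho(\mathbf G)=\lim_T R_T^*(\mathbf G)/T$ exists, and $R_T^*(\mathbf G)\ge\rho(\mathbf G)T$ for all $T$.*

See the Appendix for the proof.

**Definition 1.** A game is *hopeless* if $\rho(\mathbf G)>0$. The *excess regret* and the *exponent* of a game are
$$E_T(\mathbf G)=R_T^*(\mathbf G)-\rho(\mathbf G)T,\qquad \alpha(\mathbf G)=\limsup_{T\to\infty}\frac{\log(1+E_T(\mathbf G))}{\log T}.$$

The term $\rho T$ is the price of outcomes that no feedback can tell apart. The excess regret measures how fast Learner can approach the best performance that the feedback permits. When $\rho=0$ it is the minimax regret itself.

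## 2 Previous work

Antos, Bartók and Szepesvári (2011) reduced two-armed games to bandit games and obtained the following result.

**Theorem 1.** *If $N=2$, then $R_T^*$ is $0$, $\Theta(\sqrt T)$ or $\Theta(T)$.*

The general case was settled by Bartók et al. (2014) and Lattimore and Szepesvári (2019a,b).

**Theorem 2.** *In every finite game, $R_T^*$ is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$. The case that applies can be found by solving finitely many linear programs.*

These theorems say nothing about the excess regret of hopeless games, which Antos et al. count among the trivial ones. Upper bounds follow from approachability theory. The criterion of Perchet (2011) identifies $\rho$. The rates of Kwon and Perchet (2017) then give $E_T=O(T^{2/3})$, and $E_T=O(\sqrt T)$ if the rows of $\mathbf H$ are identical. Lattimore (2022) found new exponents in two other models: every exponent in $[1/2,1]$ with infinitely many outcomes, and $4/7$ for the regret of Rustichini (1999).

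The excess regret is closely related to the *error term* in the repeated games of Aumann and Maschler (1995). Zamir (1972) showed that this error, summed over the rounds, can be of order $1$, $\log T$ or $\sqrt T$. We borrow several ideas from that theory:

- the control and splitting of a martingale of posteriors;
- Zamir's mechanism for the order $\log T$;
- the fact that finite games can produce polynomials of the posterior (Mertens and Zamir, 1971).

The Bayesian approach to minimax regret in partial monitoring is due to Lattimore and Szepesvári (2019b).

We also need *two-counter machines*. Such a machine has finitely many numbered instructions and two nonnegative integer counters. Depending on which counters are zero, a non-halting instruction changes each counter by at most one and names the next instruction. On input $n$, the machine starts at instruction 1 with counters $(n,0)$.

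**Theorem 3** (Minsky, 1967). *There is a two-counter machine $\mathcal M$ such that the set of inputs on which it halts is undecidable.*

Simulating machines by piecewise affine maps is standard (Koiran, Cosnard and Garzon, 1994). A partial-monitoring game, however, has no state on which a machine could act. We show that a computation can nevertheless be carried out by Learner's posterior, and that its result appears in the exponent.

## 3 Result

We first build the games behind the undecidability theorem and then treat two-armed games. Throughout, $c$ and $C$ are positive constants that do not depend on $T$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, $x^\pm=\max(\pm x,0)$, and $\nu[\cdot]$ for expectation under $\nu$.

**Definition 2.** A *hidden-label game* is a function $r:\mathcal I\times\mathcal K\times\Sigma\to\mathbb R$ on finite sets of actions, labels and signals. Nature fixes a label $\kappa$ and signals $\sigma_1,\dots,\sigma_T$. Learner chooses $I_t\in\mathcal I$ knowing $\sigma_1,\dots,\sigma_{t-1}$. The value is
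$$V_T=\inf_{\mathcal A}\ \max_{\kappa,\sigma_1,\dots,\sigma_T}\mathbb E\sum_{t=1}^T r(I_t,\kappa,\sigma_t).$$
For a distribution $\nu$ on $\mathcal K\times\Sigma$, let $\Phi(\nu)=\min_{i}\nu[r(i,\kappa,\sigma)]$.

**Lemma 2.** *Let $(\kappa,\sigma_1,\dots,\sigma_T)$ be random, and let $(\mathcal F_t)$ be a filtration such that $\sigma_1,\dots,\sigma_{t-1}$ are $\mathcal F_t$-measurable. Let $\nu_t$ be the law of $(\kappa,\sigma_t)$ given $\mathcal F_t$. Then $V_T\ge\sum_t\mathbb E\,\Phi(\nu_t)$. Equality holds for some joint law with $\mathcal F_t$ generated by $\sigma_1,\dots,\sigma_{t-1}$.*

*Proof.* The sum is the Bayes risk of a learner who knows $\mathcal F_t$ in round $t$. Equality follows from the minimax theorem for finite games. ∎

**Lemma 3.** *Suppose that $|r|\le1$ and $V_T\ge0$ for all $T$. Then there is a partial-monitoring game with $R_T^*=T/3+V_T/6$ for all $T$. Its feedback matrix has identical rows and depends only on $\mathcal I,\mathcal K,\Sigma$.*

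*Proof.* The outcomes are the triples $(k,v,\sigma)\in\mathcal K\times\{\pm1\}\times\Sigma$, and the feedback is always $\sigma$. Each $i\in\mathcal I$ is an action with loss $r(i,k,\sigma)$. Each pair $(k',v')$ is also an action, called a *guess*. Its loss is $-2$ if $(k',v')=(k,v)$ and $4$ otherwise. We show that the minimax regret is $2T+V_T$. Applying $x\mapsto(x+2)/6$ to the losses then proves the lemma.

Let Learner use an optimal strategy of the hidden-label game. Whatever the outcome, the regret against the guess $(k',v')$ in round $t$ is at most $2+r(I_t,k',\sigma_t)$. The total regret against any $i\in\mathcal I$ is at most $2T$. This gives the upper bound.

Conversely, let Nature keep $(k,v)$ constant, with $v$ uniformly random. Learner's actions are independent of $v$, so every guess has expected loss at least $1$. Replacing all guesses by a fixed member of $\mathcal I$ therefore does not increase the expected loss. Hence this loss is at least $V_T$ for some label and signals, while the correct guess loses $-2T$. ∎

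Next we turn the machine $\mathcal M$ of Theorem 3 into a subset of $\mathbb R^{10}$. Instruction $i$ with counters $(c_1,c_2)$ is encoded by
$$\zeta=(\zeta_0,\zeta_1,\zeta_2,\zeta_3)=(i,2^{-c_1},2^{-c_2},q).$$
The last coordinate, written $q(\zeta)$, sets the tolerance for errors.

For each non-halting instruction $i$ and each pattern of zero counters, form the closed box on which:

- $|\zeta_0-i|\le1/3$ and $0\le q(\zeta)\le1$;
- the coordinate of each zero counter lies in $[0.8,1.2]$;
- the coordinate of each nonzero counter lies in $[0,0.6]$.

Let $D$ be the union of these disjoint boxes. On a box where the machine changes the counters by $(d_1,d_2)$ and moves to instruction $i'$, define
$$F(\zeta)=(i',\,2^{-d_1}\zeta_1,\,2^{-d_2}\zeta_2,\,\zeta_3/8).$$

Fix an input $n$, and put $\varepsilon=1/100$ and $\zeta_*=(1,2^{-n},1,4^{-n}/2)$. A *chain* is a finite or infinite sequence $\zeta^0,\zeta^1,\dots$ with $|\zeta^0-\zeta_*|\le\varepsilon q(\zeta_*)$ such that every consecutive pair satisfies
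$$\zeta^l\in D,\qquad|\zeta^{l+1}-F(\zeta^l)|\le2\varepsilon q(\zeta^l).$$

**Lemma 4.** *If $\mathcal M$ halts on $n$, there is no infinite chain. Otherwise, every member of every chain lies in the interior of $D$.*

The proof is deferred to the Appendix.

Write points of $\mathbb R^{10}$ as $y=(\zeta,u,\zeta',u')$. We call $(\zeta,u)$ and $(\zeta',u')$ the two *registers*, and set
$$\psi_1(y)=|\zeta|^2-u,\qquad\psi_2(y)=|\zeta'|^2-u'.$$
Let $Y^{(1)}$ be the set of points with
$$\zeta\in D,\qquad|\zeta'-F(\zeta)|^2\le\varepsilon^2q(\zeta)^2,\qquad|\psi_1(y)|\le\varepsilon^2q(\zeta)^2,\qquad\psi_2(y)=0.\tag{1}$$
Thus the second register lies on a paraboloid, while the first may leave it slightly. Let $Y^{(2)}$ be the same set with the registers exchanged, and let $Y=Y^{(1)}\cup Y^{(2)}$.

The set $Y$ is compact and does not depend on $n$. Splitting it by box and by register order, we write
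$$Y=Y_1\cup\dots\cup Y_m,\qquad Y_j=\{y:g(y)\ge0\text{ for all }g\in\Gamma_j\}.$$
Here $\Gamma_j$ is a finite set of rational polynomials of degree at most two. It contains $\pm\psi_2$ for the pieces of $Y^{(1)}$ and $\pm\psi_1$ for those of $Y^{(2)}$. The input enters only through
$$y_*=\big(\zeta_*,|\zeta_*|^2,F(\zeta_*),|F(\zeta_*)|^2\big),\qquad f(y)=\varepsilon^2q(\zeta_*)^2-|y-y_*|^2 .$$

**Lemma 5.** *If $\mathcal M$ does not halt on $n$, there is a set $Y_\infty\subseteq Y$ that contains $y_*$ and lies in the interior of its own convex hull.*

*Proof.* Let $U$ be the set of last members of finite chains in which all distance bounds are strict. It is open and contains $\zeta_*$. By Lemma 4 it lies in the interior of $D$, so $q>0$ on $U$. Let $Y^{(1)}_\infty$ consist of the points of $Y^{(1)}$ for which $\zeta\in U$ and both inequalities in (1) are strict. Such points also have $\zeta'\in U$. Define $Y^{(2)}_\infty$ by exchanging the registers, and let $Y_\infty$ be the union.

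Suppose that a linear functional attains its maximum over $Y_\infty$ at $y\in Y_\infty^{(1)}$. The first register of $y$ can be moved slightly in any direction within $Y^{(1)}_\infty$, so the functional depends only on the second register. The second registers of the points of $Y^{(2)}_\infty$ form the open set
$$\{(\zeta',u'):\zeta'\in U,\ |\psi_2|<\varepsilon^2q(\zeta')^2\},$$
which contains the second register of $y$. Hence the functional is zero, and no hyperplane supports $Y_\infty$ at $y$. The case $y\in Y_\infty^{(2)}$ is symmetric. ∎

We now build a game that pays Nature while Learner's posterior mean is near $y_*$. It fines Nature unless this mean stays very close to $Y$ and keeps moving in every direction. A martingale can do both for long only by occasionally jumping far away, and the landing points must again be close to $Y$. The shape of $Y$ forces some of these points to follow the run of $\mathcal M$.

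Fix a rational $\alpha\in(0,1/2)$, and choose integers $a,b$ with
$$\alpha=1-\frac b{2a},\qquad a+3\le b\le2a-3 .$$
For horizon $T$, put $\lambda=T^{-1/(2a)}$. Then $T^\alpha=T\lambda^b$ and $\lambda^{-2}\le\lambda T^\alpha$.

Take an integer $R$ such that $Y$ lies in the interior of $Q=[-R,R]^{10}$. The labels are the vectors in $\mathcal K=\{0\}\cup\{\pm R\}^{10}$. Let $\chi(k)=\mathbb I\{k\ne0\}$. A signal is a tuple
$$\sigma=(\jmath,w,k_1,\dots,k_b)\in\{1,\dots,m\}\times\{\pm1\}^{10}\times\mathcal K^b .$$

For a polynomial $g$ of degree at most two and $2\le l\le b$, define $g^{[l]}(\sigma)$ as follows. Replace each monomial $y_i$ by $(k_1)_i$ and each monomial $y_iy_{i'}$, $i\le i'$, by $(k_1)_i(k_2)_{i'}$. Then multiply by $\chi(k_1)\cdots\chi(k_l)$. If the $k_i$ are independent, nonzero with probability $s$, and have mean $y$ when nonzero, then $g^{[l]}$ has expectation $s^lg(y)$.

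For a distribution $\nu$ of $(\kappa,\sigma)$, define the penalty
$$\begin{aligned}P(\nu)={}&\sum_{l=1}^b\big\|\operatorname{law}(\jmath,k_1,\dots,k_{l-1},k_l)-\operatorname{law}(\jmath,k_1,\dots,k_{l-1},\kappa)\big\|_1\\&+\sum_{j=1}^m\sum_{g\in\Gamma_j}\Big(\nu\big[\mathbb I\{\jmath=j\}(g^{[a]}+1^{[a+2]})\big]\Big)^-\\&+\big\|\nu[\chi(\kappa)w]\big\|_1+\big\|\nu[w\kappa^\top-1^{[a+2]}\,\mathrm{Id}]\big\|_1 .\end{aligned}$$
The first line makes the $k_i$ imitate independent samples from the posterior. The second keeps the posterior mean near $Y$, and the third makes it move. With an integer $\Lambda$ chosen in Lemma 6, set
$$\Phi(\nu)=\nu[f^{[b]}]-\Lambda P(\nu).\tag{2}$$

Expanding the absolute values and negative parts writes $\Phi$ as a minimum of finitely many linear functions of $\nu$ with rational coefficients. We take these functions as the actions, which defines a hidden-label game $r_n$. Its sets of actions, labels and signals do not depend on $n$. From now on $V_T$ is the value of $r_n$. Taking $\kappa$ and all $k_i$ equal to $0$ in Lemma 2 gives $V_T\ge0$.

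For a distribution $\nu$, let $s=\nu(\kappa\neq0)$ and $y=\nu[\kappa\mid\kappa\ne0]\in Q$, with $y=0$ if $s=0$. Let $s',y'$ be the same quantities after conditioning on $\sigma$. Call $\nu$ *good* if both of the following hold, and *bad* otherwise:

- (G1) for some $j$, every $g\in\Gamma_j$ satisfies $g(y)\ge-2s^2-\lambda^2$;
- (G2) $\nu\big[s'\,|\langle e,y'-y\rangle|\big]\ge s^{a+2}/16$ for every unit vector $e$.

Let $\iota(\nu)$ be the mutual information between $\kappa$ and $\sigma$. The next lemma, proved in the Appendix, says that Nature can evade the penalty only by revealing information.

**Lemma 6.** *There are an integer $\Lambda$ and a constant $C$, independent of $n$, $T$ and $\nu$, such that*
$$\Phi(\nu)\le s^b\big(f(y)+\lambda^2\big)\mathbb I\{\nu\text{ good}\}-s^{a+2}\,\mathbb I\{\nu\text{ bad}\}+C\lambda^{-2}\iota(\nu).$$

**Proposition 1.** *If $\mathcal M$ does not halt on $n$, then $V_T\ge T^{\alpha-o(1)}$.*

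*Proof.* Fix $\eta>0$ and an integer $l$ with $2a\eta l>(1+\eta)b$. By Lemma 5 there are finite sets $S_0=\{y_*\},S_1,\dots,S_l\subseteq Y_\infty$ and a radius $r_0>0$ with the following property. For $i<l$, the closed ball of radius $r_0$ around any point of $S_i$ lies in the convex hull of $S_{i+1}$.

Let $T$ be large, $s=\lambda^{1+\eta}$ and $\delta=c_0s^2$. Choose the constant $c_0$ so small that each $g\in\Gamma_j$ is at least $-s^2$ within distance $\delta$ of $Y_j$.

We construct a martingale $(y_t)$ together with a *depth* $i$ and an *anchor* $o\in S_i$. Initially $y_1=o=y_*$ and $i=0$. In round $t$, draw $w_t$ uniformly from $\{\pm1\}^{10}$. At depth $l$ the process stays where it is. At smaller depths, put $\tilde y=y_t+s^{a+1}w_t$ and $d=|\tilde y-o|$.

- If $d<\delta$, set $y_{t+1}=\tilde y$.
- Otherwise $\delta\le d\le2\delta\le r_0$, and we *reset*. With probability $1-d/r_0$, set $y_{t+1}=o$. With probability $d/r_0$, let $y_{t+1}$ be a random point of $S_{i+1}$ with mean $o+r_0(\tilde y-o)/d$. This point becomes the anchor, and the depth increases by one.

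In both cases $y_{t+1}$ has conditional mean $\tilde y$.

Each step adds $10s^{2a+2}$ in expectation to the squared distance from the anchor, and a reset removes $d^2$. So the expected sum of $d^2$ over the resets at a given depth is at most $10Ts^{2a+2}$. Since $d/r_0\le d^2/(r_0\delta)$ at a reset, the conditional probability of ever leaving a depth, once it is reached, is at most
$$\tau=\frac{10Ts^{2a+2}}{r_0\delta}=C\lambda^{2a\eta}.$$
Depth $l$ is therefore reached with probability at most $\tau^l=o(s^b)$.

Independently of this process, let $\kappa=0$ with probability $1-s$. Otherwise let $\kappa$ be a random vertex of $Q$ with mean $y_{T+1}$. Let $\mathcal F_t$ record the process up to $y_t$ and all earlier signals. The signal $\sigma_t$ consists of an index $j$ with $o\in Y_j$, the vector $w_t$, and $b$ fresh independent samples from the law of $\kappa$ given $\mathcal F_t$.

The first line of $P(\nu_t)$ vanishes by construction. The second vanishes because $s^a(g(y_t)+s^2)\ge0$ for $g\in\Gamma_j$. Before depth $l$ the third vanishes too, since
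$$\nu_t[\chi(\kappa)w]=0,\qquad\nu_t[w\kappa^\top]=s\,\mathbb E[w_ty_{t+1}^\top\mid\mathcal F_t]=s^{a+2}\,\mathrm{Id}.$$
At depth $l$ it is bounded. Finally, $\nu_t[f^{[b]}]=s^bf(y_t)$, and $f(y_t)\ge f(y_*)/2>0$ at depth $0$. Lemma 2 gives
$$V_T\ge Ts^b\big(f(y_*)/2-C\tau\big)-CT\tau^l\ge c\,T^{\alpha-\eta b/(2a)}.$$
Since $\eta$ was arbitrary, the claim follows. ∎

For the upper bound, fix for each $T$ a joint law that attains equality in Lemma 2. For $t\le T+1$, let
$$s_t=\mathbb P(\kappa\ne0\mid\mathcal F_t),\qquad y_t=\mathbb E[\kappa\mid\mathcal F_t,\kappa\ne0].$$
Then $(s_t)$ and $(s_ty_t)$ are martingales. Round $t$ is good or bad according to $\nu_t$. The following lemma limits the time that $y_t$ can spend near a convex surface in terms of the mass that later lies beyond it.

**Lemma 7.** *Let $\psi$ be a convex function on $\mathbb R^{10}$ whose subgradients have norm at least one. For $\delta>0$, let $K_t$ be the event that round $t$ is good, $s_t\le\delta$ and $|\psi(y_t)|\le3\delta^2$. Then, for every $t'\le T+1$,*
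$$\sum_{t<t'}\mathbb E\big[s_t^{2a+3}\,\mathbb I_{K_t}\big]\le C\delta^2\Big(\mathbb E\big[s_{t'}\psi(y_{t'})^+\big]+\delta^2s_1\Big),$$
*where $C$ is an absolute constant.*

*Proof.* The function $\varphi(x)=\delta^2\log(1+e^{x/\delta^2})$ is convex and increasing, and $0\le\varphi(x)\le x^++\delta^2$. On $[-4\delta^2,4\delta^2]$ we have $\varphi''\ge c/\delta^2$. Hence, for $|x|\le3\delta^2$ and all $z$,
$$\varphi(x+z)\ge\varphi(x)+\varphi'(x)z+c\,\frac{z^2}{\delta^2+|z|}.$$

For $s_t>0$, write $\tilde{\mathbb E}[\cdot]=\mathbb E[s_{t+1}\,\cdot\mid\mathcal F_t]/s_t$. Then $\tilde{\mathbb E}y_{t+1}=y_t$, so $s_t\varphi(\psi(y_t))$ is a nonnegative submartingale.

On $K_t$, let $z$ be the inner product of $y_{t+1}-y_t$ with a subgradient of $\psi$ at $y_t$. Then $\psi(y_{t+1})\ge\psi(y_t)+z$ and $\tilde{\mathbb E}z=0$. By (G2), $\tilde{\mathbb E}|z|\ge s_t^{a+1}/16$. The function $z^2/(\delta^2+|z|)$ is convex and increasing in $|z|$, and $s_t^{a+1}\le\delta^2$. By Jensen's inequality, the conditional expected increment of the submartingale on $K_t$ is at least $c\,s_t^{2a+3}/\delta^2$. Summing over $t<t'$ proves the lemma. ∎

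**Proposition 2.** *For every input, $V_T=O(T^\alpha)$. If $\mathcal M$ halts on $n$, then $V_T=O(T^{\alpha'})$ for some $\alpha'<\alpha$.*

*Proof.* **Step 1: the size of $s_t$.** By the chain rule, $\sum_t\mathbb E\,\iota(\nu_t)\le\log|\mathcal K|$. Lemma 6 therefore gives
$$0\le V_T\le\sum_t\mathbb E\big[s_t^b(f(y_t)+\lambda^2)\mathbb I\{\text{good}\}\big]-\sum_t\mathbb E\big[s_t^{a+2}\mathbb I\{\text{bad}\}\big]+C\lambda T^\alpha.\tag{3}$$

Let $\lambda\le\delta\le2$. By (G1), in a good round with $s_t\le\delta$, one of $|\psi_1(y_t)|$ and $|\psi_2(y_t)|$ is at most $3\delta^2$. Applying Lemma 7 to both functions with $t'=T+1$ yields
$$\sum_t\mathbb E\big[s_t^b\,\mathbb I\{\text{good},\ \delta/2<s_t\le\delta\}\big]\le Cs_1\delta^{b-2a-1}.$$
Summing over dyadic scales, we get for every $\delta\ge\lambda$
$$\sum_t\mathbb E\big[s_t^b\,\mathbb I\{\text{good},\ s_t>\delta\}\big]\le Cs_1\delta^{b-2a-1}.\tag{4}$$

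With $\delta=\lambda$, this shows that the good rounds contribute at most $CT\lambda^b(1+s_1/\lambda)$ to $\sum_t\mathbb Es_t^b$. By (3), a bound of the same form holds for $\sum_t\mathbb E[s_t^{a+2}\mathbb I\{\text{bad}\}]$. Since $s_t^b\le s_t^{a+2}$ and $\mathbb Es_t=s_1$, Jensen's inequality gives $(s_1/\lambda)^b\le C(1+s_1/\lambda)$. Consequently,
$$s_1\le C\lambda,\qquad\sum_t\mathbb Es_t^b\le CT\lambda^b,\qquad\sum_t\mathbb E\big[s_t^{a+2}\mathbb I\{\text{bad}\}\big]\le CT\lambda^b.\tag{5}$$
By (3), $V_T=O(T^\alpha)$.

**Step 2: where $y_t$ spends its time.** For events $B_1,\dots,B_T$, define
$$\mu_T(B)=\frac1{T\lambda}\sum_t\mathbb E[s_t\mathbb I_{B_t}].$$
The total mass of $\mu_T$ is $s_1/\lambda\le C$. Call a property of rounds *negligible* if its mass is $O(\lambda^\beta)$ as $T\to\infty$, for some $\beta>0$. For each $\eta>0$, the following are negligible:

- bad rounds, whose mass is at most $C\lambda^{b/(a+2)-1}$ by (5) and Jensen's inequality;
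- rounds with $s_t>\lambda^{1-\eta}$, whose mass is at most $C\lambda^{\eta(b-1)}$ by (5);
- rounds with $s_t<\lambda^{1+\eta}$, whose mass is at most $\lambda^\eta$.

Call $O\subseteq Q$ negligible if the property $y_t\in O$ is. Let $Z$ be the set of points of $Q$ that have no negligible neighbourhood. It is compact, and every compact subset of $Q$ disjoint from $Z$ has a negligible open neighbourhood.

If a compact set misses $Y_j$, then $\min_{g\in\Gamma_j}g\le-c$ on it. So for large $T$, condition (G1) cannot hold with this $j$ when $y_t$ lies in that set and $s_t\le\lambda^{1/2}$. In particular, $Z\subseteq Y$.

**Step 3: $Z$ follows the machine.** Let $y^\circ\in Z\cap Y^{(1)}$ have second register $(\xi,|\xi|^2)$. We claim that some point of $Z\cap Y^{(2)}$ has a second register $(\zeta',u')$ with
$$|\zeta'-\xi|\le\varepsilon q(\zeta').\tag{6}$$

Suppose not. By compactness, there is a closed ball $B$ of positive radius around $\xi$ such that $\operatorname{dist}(\zeta',B)>\varepsilon q(\zeta')$ throughout $Z\cap Y^{(2)}$. Define
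$$\psi(y)=\max_{x\in B}\big(2\langle x,\zeta'\rangle-|x|^2\big)-u'=\psi_2(y)-\operatorname{dist}(\zeta',B)^2 .$$
This function is convex and has slope $-1$ in $u'$, so Lemma 7 applies to it. It is negative on $Z\cap Y^{(2)}$, because $\psi_2\le\varepsilon^2q(\zeta')^2$ there.

Hence the compact set $Y^{(2)}\cap\{\psi\ge0\}$ has a negligible open neighbourhood $O$. The set $(Q\cap\{\psi\ge0\})\setminus O$ is compact and misses $Y^{(2)}$. For large $T$, a good round with $y_t$ in this set and $s_t\le\lambda^{1/2}$ must satisfy (G1) with a piece of $Y^{(1)}$. It then has $\psi(y_t)\le\psi_2(y_t)\le3\lambda$. Thus $\psi(y_t)^+\le3\lambda$ outside negligible rounds, and for some $\beta\in(0,1]$,
$$\sum_t\mathbb E[s_t\psi(y_t)^+]\le CT\lambda^{1+\beta}.$$
One of the last $\lceil T\lambda^{\beta/2}\rceil$ rounds, say $t'$, therefore satisfies $\mathbb E[s_{t'}\psi(y_{t'})^+]\le C\lambda^{1+\beta/2}$. The rounds $t\ge t'$ are negligible, since $\mathbb Es_t\le C\lambda$.

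Apply Lemma 7 with this $t'$ and $\delta=\lambda^{1-\eta}$, where $0<(2a+4)\eta<\beta/2$. Its right-hand side is at most $C\lambda^{3+\beta/2-2\eta}$. Since $T=\lambda^{-2a}$, we obtain
$$\mu_T\big(K_t,\ s_t\ge\lambda^{1+\eta},\ t<t'\big)\le\frac{C\lambda^{3+\beta/2-2\eta}}{T\lambda\cdot\lambda^{(1+\eta)(2a+2)}}=C\lambda^{\beta/2-(2a+4)\eta}.$$
So the events $K_t$ are negligible.

Now $y^\circ\in Z$ and $\psi(y^\circ)=0$, so $y^\circ\notin Y^{(2)}$. Take a closed ball around $y^\circ$ that misses $Y^{(2)}$ and on which $\psi=\psi_2$. For large $T$, the event $K_t$ holds in every good round with $s_t\le\delta$ and $y_t$ in this ball. The ball is therefore negligible. This contradicts $y^\circ\in Z$ and proves the claim. The claim also holds with the registers exchanged.

**Step 4: conclusion.** Suppose that $Z$ contains a point with $f\ge0$. This point is not in $Y^{(2)}$, because it has $q(\zeta)>q(\zeta')$. So it lies in $Y^{(1)}$, and its first register gives $\zeta^0\in D$ with $|\zeta^0-\zeta_*|\le\varepsilon q(\zeta_*)$.

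Apply Step 3 repeatedly, alternating the registers. By (1) and (6), this produces an infinite sequence in $D$ with
$$|\zeta^{l+1}-F(\zeta^l)|\le\varepsilon q(\zeta^l)+\varepsilon q(\zeta^{l+1}).$$
The last coordinate of this inequality gives $q(\zeta^{l+1})\le q(\zeta^l)$, so the sequence is an infinite chain.

If $\mathcal M$ halts on $n$, Lemma 4 rules this out. The compact set $Q\cap\{f\ge0\}$ then misses $Z$, so it has mass $O(\lambda^\beta)$ for some $\beta>0$. In (3), split the rounds at $s_t=\lambda^{1-\eta}$ and use (4) and (5). This gives
$$V_T\le CT^\alpha\big(\lambda^{\beta-\eta(b-1)}+\lambda^{\eta(2a+1-b)}+\lambda\big).$$
For small $\eta>0$, all three powers of $\lambda$ are positive. ∎

Before combining the two propositions, we show that nothing of this kind happens with two actions. Let $N=2$, and let $\ell\in\mathbb R^M$ be the second row of $\mathbf L$ minus the first. As in Antos et al. (2011), let $A_i$ have one row for each symbol in row $i$ of $\mathbf H$, indicating the outcomes that produce it. Let $A$ stack $A_1$ and $A_2$. Consider the polygon
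$$\Pi=\{(\ell^\top q,\,-\ell^\top q'):\ q,q'\text{ are outcome distributions with }Aq=Aq'\}.$$

Antos et al. show that a two-armed game with linear regret has distributions $q,q'$ with $Aq=Aq'$ and $\ell^\top q>0>\ell^\top q'$. In other words, $\Pi$ meets the open positive quadrant. Let $x^*$ maximize $x_1x_2/(x_1+x_2)$ over this part of $\Pi$.

**Theorem 4.** *In a hopeless two-armed game, $\rho=x_1^*x_2^*/(x_1^*+x_2^*)$. If $x^*$ is a vertex of $\Pi$, then $E_T=O(1)$. Otherwise $E_T=\Theta(\log T)$.*

The proof is given in the Appendix. We now come to the main theorem.

**Theorem 5.** *Let $\alpha\in(0,1/2)$ be rational. There are a feedback matrix $\mathbf H$ with identical rows and a computable sequence of rational loss matrices $\mathbf L_n$ such that*
$$R_T^*(\mathbf L_n,\mathbf H)=\begin{cases}T/3+T^{\alpha+o(1)}&\text{if $\mathcal M$ does not halt on $n$,}\\ T/3+O(T^{\alpha_n})\text{ for some }\alpha_n<\alpha&\text{if $\mathcal M$ halts on $n$.}\end{cases}$$
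*In particular, $\alpha$ is the exponent of a finite game, and no algorithm decides, given a rational matrix $\mathbf L$, whether $(\mathbf L,\mathbf H)$ has exponent $\alpha$.*

*Proof.* The games $r_n$ have common sets of actions, labels and signals. Their entries are rational, computable from $n$, and bounded uniformly in $n$. Divide them by a fixed integer so that $|r_n|\le1$, and apply Lemma 3. Propositions 1 and 2 give the two cases. Theorem 3 implies that the first case occurs and that no algorithm can tell the cases apart. ∎

**Remark 1.** The same construction makes *leading-order* rates undecidable in two neighbouring problems.

- Suppose that Learner competes only with a designated subset of the actions. In the proof of Lemma 3, give the guesses the losses $0$ and $2$ in place of $-2$ and $4$, and designate the guesses. The same argument shows that the minimax regret, before rescaling, is exactly $V_T$.
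- Regard $(r_n(i,k,\sigma))_{k\in\mathcal K}$ as a vector payoff, as in Blackwell (1956). Then $V_T/T$ is the smallest sup-norm distance from the expected average payoff to the negative orthant that Learner can guarantee. So the optimal exponent of this approachability problem is undecidable, even though Nature's moves are fully observed.

**Remark 2.** The gap $\alpha-\alpha_n$ depends on $n$, so Theorem 5 does not exclude approximating the exponent. We leave open whether irrational exponents occur, which exponents between $1/2$ and $2/3$ occur, and how few actions suffice for undecidability.

## Appendix

**Proof of Lemma 1.** Restarting the strategy after $T$ rounds shows that $R^*_{T+T'}\le R_T^*+R_{T'}^*$. Constant outcome sequences show that $R_T^*\ge0$. By Fekete's lemma, $R_T^*/T$ converges to its infimum. ∎

**Proof of Lemma 4.** We show by induction that if a chain has a member $\zeta^l$, then $\mathcal M$ makes at least $l$ steps, and its configuration $(i,c_1,c_2)$ after $l$ steps satisfies
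$$|\zeta_0^l-i|\le2\varepsilon,\qquad0<q(\zeta^l)<4^{-n-l},\qquad|2^{c_k}\zeta_k^l-1|\le(9-8\cdot2^{-l})\varepsilon\quad(k=1,2).$$
This holds for $l=0$. Suppose that it holds for $l$. If $i$ is a halting instruction, then $\zeta^l\notin D$ and the chain ends. Otherwise $\zeta^l$ lies in the interior of the box of this configuration, so $F$ performs the correct step.

The map $F$ resets the instruction coordinate and preserves the relative errors of the counter coordinates. The new counters are at most $n+l+1$, so the perturbation adds at most $2\varepsilon\,4^{-n-l}\,2^{n+l+1}\le4\varepsilon2^{-l}$ to these errors. Finally, $q$ is multiplied by a factor within $2\varepsilon$ of $1/8$. This completes the induction and proves both assertions. ∎

**Proof of Lemma 6.** Write $P=P(\nu)$ and $\iota=\iota(\nu)$. For $\omega\in(0,1]$, put $\Delta=P+\iota/\omega$. Let $\pi$ be the law of $\kappa$. Let $\nu^\circ$ be the law under which $\jmath,k_1,\dots,k_b$ are independent, $\jmath$ has the same law as under $\nu$, and each $k_i$ has law $\pi$.

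For $x,x'\ge0$,
$$|x-x'|\le2\sqrt{x'}\,|\sqrt x-\sqrt{x'}|+(\sqrt x-\sqrt{x'})^2\le\omega x'+\frac2\omega(\sqrt x-\sqrt{x'})^2 .$$
Let $z$ be a value of $(\jmath,k_1,\dots,k_{l-1})$, and take $x=\nu(z,\kappa=k)$ and $x'=\nu(z)\pi(k)$. The squared Hellinger distance is at most the relative entropy, so $(\sqrt x-\sqrt{x'})^2\le\iota$ by data processing. Together with the first line of $P$, this gives
$$|\nu(z,k_l=k)-\nu(z)\pi(k)|\le\omega\,\nu(z)\pi(k)+2\Delta .$$
By induction on $l\le b$, every value $z$ of $(\jmath,k_1,\dots,k_l)$ satisfies
$$|\nu(z)-\nu^\circ(z)|\le C(\omega\nu^\circ(z)+\Delta).$$

The function $g^{[l]}$ vanishes unless $k_1,\dots,k_l$ are all nonzero, an event of $\nu^\circ$-probability $s^l$. Hence, for $g\in\{1,f\}\cup\Gamma_1\cup\dots\cup\Gamma_m$, all $j$ and $2\le l\le b$,
$$\big|\nu[\mathbb I\{\jmath=j\}g^{[l]}]-\nu(\jmath=j)\,s^lg(y)\big|\le C_1(\omega s^l+\Delta).\tag{7}$$
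The constant $C_1\ge1$ does not depend on $n$, because the coefficients of $f$ are bounded uniformly in $n$. Now fix $\omega=\lambda^2/(4mC_1)$.

Suppose that (G1) fails. Choose $j$ with $\nu(\jmath=j)\ge1/m$, and then $g\in\Gamma_j$ with $g(y)<-2s^2-\lambda^2$. The second line of $P$ and (7) give
$$P\ge\frac{s^a(s^2+\lambda^2)}m-2C_1(\omega s^a+\Delta)\ge\frac{s^{a+2}}m-2C_1\Delta .$$

Suppose that (G2) fails for a unit vector $e$. Since $|\langle e,w\rangle|\le4$, the third line of $P$ and (7) give
$$\begin{aligned}\frac{s^{a+2}}4&\ge\nu\big[s'\langle e,w\rangle\langle e,y'-y\rangle\big]=e^\top\nu[w\kappa^\top]e-\langle e,\nu[\chi(\kappa)w]\rangle\langle e,y\rangle\\&\ge\nu[1^{[a+2]}]-CP\ge\frac34s^{a+2}-C\Delta .\end{aligned}$$

In both cases $s^{a+2}\le C_2\Delta$ for a constant $C_2$. By (7) again, $\nu[f^{[b]}]\le s^b(f(y)+\lambda^2)+mC_1\Delta$. Choose $\Lambda\ge mC_1+3C_2$. Since $P=\Delta-\iota/\omega$, definition (2) gives
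$$\Phi(\nu)\le s^b(f(y)+\lambda^2)-3s^{a+2}\,\mathbb I\{\nu\text{ bad}\}+\Lambda\iota/\omega .$$
The lemma follows because $s^b(f(y)+\lambda^2)\le2s^{a+2}$. ∎

**Proof of Theorem 4.** In this proof, $\rho$ stands for $x_1^*x_2^*/(x_1^*+x_2^*)$ and $E_T$ for $R_T^*-\rho T$. The bounds below show that these agree with Lemma 1 and Definition 1. Put $p_*=x_2^*/(x_1^*+x_2^*)$, so that $p_*x_1^*=(1-p_*)x_2^*=\rho$. By first-order optimality, $v_*=(p_*^2,(1-p_*)^2)$ is an outer normal of $\Pi$ at $x^*$, and $\langle v_*,x^*\rangle=\rho$.

By the minimax theorem, $R_T^*$ is the largest Bayes regret over joint laws of the outcomes and a comparator $\theta\in\{1,2\}$. Let $\pi_t$ be the posterior probability of $\theta=1$ before round $t$. Put $z_t=\pi_t-p_*$ and $d_t=z_{t+1}-z_t$. We drop the index $t$ when discussing one round.

Let $q,q'$ be the conditional laws of the outcome given the past and $\theta=1,2$, respectively. If Learner plays action 2 with probability $p$, the conditional regret is
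$$v_1\ell^\top q-v_2\ell^\top q',\qquad\text{where }v=\big(p\pi,(1-p)(1-\pi)\big).$$
The conditional expectation of $|d|$ is
$$\mathbb E_t|d|=\pi(1-\pi)\big((1-p)\|A_1(q-q')\|_1+p\|A_2(q-q')\|_1\big).$$

*Upper bounds.* By the error bound of Hoffman (1952), $(q,q')$ is within distance $C\|A(q-q')\|_1$ of a pair of distributions with equal images under $A$. So if $v$ is an outer normal at $x^*$, and $p,\pi$ are bounded away from $0$ and $1$, the conditional regret is at most
$$\langle v,x^*\rangle+C\,\mathbb E_t|d|=\rho+(p-p_*)z\,(x_1^*+x_2^*)+C\,\mathbb E_t|d|.\tag{8}$$

Learner can choose $p$ so that $v=\gamma(\pi)v_*$, where
$$\gamma(\pi)=\Big(\frac{p_*^2}\pi+\frac{(1-p_*)^2}{1-\pi}\Big)^{-1}=\frac{\pi(1-\pi)}{\pi(1-\pi)+z^2}\le1-z^2 .$$
If $\gamma\le\rho/2$, the conditional regret is at most $\rho/2$. Otherwise $p$ and $\pi$ are bounded away from $0$ and $1$, and (8) applies with $\langle v,x^*\rangle=\gamma\rho$. In either case the conditional regret is at most $\rho-cz^2+C\,\mathbb E_t|d|$. Since $(z_t)$ is a martingale,
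$$E_T\le\sum_t\mathbb E\big[C|d_t|-c(T-t)d_t^2\big]=O(\log T).$$

Now let $x^*$ be a vertex. Then $v_*$ remains an outer normal under small rotations in at least one direction. By symmetry, assume that this direction increases $v_1/v_2$. Fix a small $e_0>0$ and then a smaller $z_0>0$. When $-z_0\le z\le0$, let Learner use $p=p_*+e_0$ instead, so that (8) applies. When $z<-z_0$, we have $z^2\ge z_0z^-$. Therefore
$$E_T\le\sum_t\big(C\,\mathbb E|d_t|-c\,g_t\big),\qquad g_t=\mathbb E[z_t^2+z_t^-].\tag{9}$$

Let $k$ range over the powers of two below $T$, and put $\xi_k=z_{T-k+1}$. Since $g_t$ is nondecreasing,
$$\sum_tg_t\ge\frac12Tz_1^2+\frac14\sum_kk\,\mathbb E[\xi_k^2+\xi_k^-].$$
Burkholder's inequality (1966) bounds the $L^{3/2}$ norm of the square function of a martingale by a constant times the $L^{3/2}$ norm of its final value. Together with the Cauchy–Schwarz and Hölder inequalities, it gives
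$$\sum_{T-2k<t\le T-k}\mathbb E|d_t|\le C\sqrt k\,\big(\mathbb E|\xi_k|^{3/2}\big)^{2/3}\le C\big(\sqrt k\,\mathbb E|\xi_k|\big)^{1/3}\big(k\,\mathbb E\xi_k^2\big)^{1/3}.$$
These blocks cover all rounds $t<T$. Also, $\mathbb E|\xi_k|=z_1+2\mathbb E\xi_k^-$. By Young's inequality, the terms of (9) that belong to $k$ sum to at most
$$C\big(\sqrt k\,\mathbb E|\xi_k|\big)^{1/2}-ck\,\mathbb E\xi_k^-\le Ck^{1/4}|z_1|^{1/2}+Ck^{-1/2}.$$
Summing over $k$ gives $E_T\le C+C(Tz_1^2)^{1/4}-cTz_1^2=O(1)$.

*Lower bounds.* Let $\mathbb P(\theta=1)=p_*$, and take a pair $(q,q')$ that represents $x^*$. Let the outcomes be independent draws from $q$ if $\theta=1$ and from $q'$ if $\theta=2$. The feedback carries no information about $\theta$, and both actions have expected regret $\rho$ per round. Hence $R_T^*\ge\rho T$.

If $x^*$ is not a vertex, it is the midpoint of a segment in $\Pi$, which must be orthogonal to $v_*$. So for some $\beta>0$ there are pairs $(q_\sigma,q'_\sigma)$, $\sigma=\pm1$, with $Aq_\sigma=Aq'_\sigma$ that represent the points
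$$\big(x_1^*+\sigma\beta/p_*^2,\ x_2^*-\sigma\beta/(1-p_*)^2\big).$$

In round $t$, Nature draws a sign $\sigma_t$ with conditional mean $m_\theta$. She then draws the outcome from $q_{\sigma_t}$ if $\theta=1$ and from $q'_{\sigma_t}$ if $\theta=2$. We reveal $\sigma_t$ after the round, which can only help Learner. The feedback then adds no information, so $\pi_t$ is a function of the earlier signs. Hence $m_1,m_2$ may depend on $\pi_t$ while Nature remains oblivious.

Let $\delta_t=c_0/(T-t+1)$, and let $c_0,z_0$ be small constants. If $|z_t|>z_0$, take $m_1=m_2=0$. Otherwise define $m_1,m_2$ by
$$\pi_t\Big(x_1^*+\frac{\beta m_1}{p_*^2}\Big)=(1-\pi_t)\Big(x_2^*-\frac{\beta m_2}{(1-p_*)^2}\Big)=\gamma(\pi_t)(\rho+\beta\delta_t).\tag{10}$$
By continuity, $|m_1|,|m_2|\le1/2$. The definition of $\gamma$ and (10) give $m_1-m_2=\delta_t$. Bayes' rule then yields $|d_t|\le\delta_t$, and so
$$\mathbb Ez_t^2\le\sum_{t'<t}\delta_{t'}^2\le c_0\delta_t .$$

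When $|z_t|\le z_0$, the first two expressions in (10) are the conditional regrets of the two actions. When $|z_t|>z_0$, both conditional regrets are nonnegative. In either case they are at least $\rho+\beta\delta_t-Cz_t^2$, where $C$ does not depend on $c_0$. For small $c_0$, we conclude that
$$E_T\ge(\beta-Cc_0)\sum_t\delta_t=\Omega(\log T).\qquad∎$$
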